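\documentclass[a4paper,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\ul}[1]{\underline{#1}}
\newcommand{\set}[1]{\mathcal{#1}}
\newcommand{\E}[1]{{\rm E}\left[{#1}\right]}
\newcommand{\Es}[1]{{\rm E}_*\left[{#1}\right]}
\renewcommand{\Pr}[1]{{\rm Pr}\left[{#1}\right]}
\newcommand{\Hd}{\mathsf{H}}
\newcommand{\eps}{\epsilon}
\newcommand{\epsb}{\bar{\epsilon}}
\newcommand{\Uv}{\ul U}
\newcommand{\Vv}{\ul V}
\newcommand{\Wv}{\ul W}
\newcommand{\Xv}{\ul X}
\newcommand{\Yv}{\ul Y}
\newcommand{\Zv}{\ul Z}

\begin{document}
\title{High-SNR Capacity of Scalar Fading Channels\\ with Full Side Information at One End}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Scalar block fading channels with Gaussian noise are studied at high signal-to-noise ratio (SNR) when the receiver does not see the transmitter's causal channel state information (CSIT). The fading is independent and identically distributed across blocks and is known perfectly at one end. The gain has a finite mean, and its logarithm is integrable where the gain is non-zero. The capacity is characterized, up to a vanishing term, by a noise-free quantization problem. Compared with a receiver that knows both the channel and the CSIT, the limiting loss per block of $L$ symbols is at most an explicit constant, and no smaller constant is valid for all fading laws. For $L=1$ the constant is $0.299$ bits, or $0.90$ dB. The bound is met by modulo precoding of a logarithmic gain. With full CSIT and no receiver state information, the loss is zero if and only if the gain has just one non-zero value. If the gain instead has a density, the loss per block tends to $\frac12\log(\pi e/6)$ as $L$ grows, while noiseless feedback of the first output of each block reduces it to $O(L^{-1/2})$. In-block feedback can thus increase capacity even though the transmitter already knows the channel. Finally, the high-SNR capacity is found in closed form for equiprobable on-off fading with $L=1$, a receiver that knows the fading, and CSIT observed through a binary symmetric channel.
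\end{abstract}

\section{Introduction}
\label{sec:intro}
The capacity of a fading channel depends on the channel state information at the transmitter (CSIT) and at the receiver (CSIR). If the receiver knows both the fading and the CSIT, then Gaussian codebooks with power control are optimal~\cite{GV97,CS99}. Otherwise, one must optimize over Shannon strategies~\cite{Shannon58}, also called adaptive codewords, and explicit answers are rare.

Kramer~\cite{Kramer23} derived achievable rates for such channels by using generalized mutual information (GMI). Two of his examples have full CSIT and no CSIR, and they behave very differently as the power $P$ grows. For on-off fading, the rates converge to the full-CSIR capacity~\cite[Sec.~VII-C]{Kramer23}. For Rayleigh fading, the channel inversion rates analyzed in~\cite[Sec.~VIII-D]{Kramer23} stay below that capacity by $\log\log P+O(1)$. This contrast suggests a question. \emph{For which fading laws does it cost nothing at high SNR that the receiver is unaware of the CSIT, and how large can the cost be for the other laws?}

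We answer the question under mild integrability conditions. With full CSIT and no CSIR, the cost vanishes only for on-off fading, which includes a constant gain. For symbol-by-symbol fading, the supremum of the cost over all laws is
\begin{align}
 \delta_1=\min_{x>0}\,\log\frac{e\sinh x}{2x^2}\approx 0.2073\text{ nats}\approx 0.299\text{ bits}
 \label{eq:delta1}
\end{align}
which corresponds to $0.90$ dB.

\subsection{Modulo Precoding}
The closest classical result concerns \emph{additive} interference known causally at the transmitter. Erez, Shamai, and Zamir~\cite{ESZ05} showed that Tomlinson--Harashima precoding~\cite{Tomlinson71,HM72} is optimal for strong interference and high SNR. The loss is then $\frac12\log(\pi e/6)$ per real dimension, or $1.53$ dB.

The constant~\eqref{eq:delta1} is the counterpart for a \emph{multiplicative} state. Our precoder applies the modulo operation to the logarithm of the received energy. For example, for $L=1$ and full CSIT, an adaptive symbol is a geometric sequence of points on a ray in $\mathbb C$. The transmitter produces the one point that it can reach with an input in a fixed annulus. Channels with full CSIT and no CSIR were also studied in~\cite{BZ05}, but in the wideband regime.

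\subsection{Functional Representations}
Li and El Gamal~\cite{LE18} defined the \emph{excess functional information} of a pair $(S,W)$ as the infimum of $I(S;A|W)$, taken over all $A$ independent of $S$ such that $W$ is a function of $(A,S)$. They bounded it by $\log_2(I(S;W)+1)+4$ bits and used such an $A$ as the input of a channel with state~\cite[Sec.~V]{LE18}. The achievability part of our Theorem~\ref{thm:capacity} is their argument. It already gives a bounded gap for Rayleigh fading, with a constant that depends on the fading law. Our contributions are a matching converse and an analysis of the resulting optimization, in which the law of $W$ is free.

Level sets were used to bound the excess functional information for a prescribed law of $W$ in~\cite[Prop.~1]{LE18} and~\cite{HL22}, and our Lemma~\ref{lem:lower} is in the same spirit. The appearance of $\pi e/6$ for long blocks parallels high-resolution quantization~\cite{GP68}. Our feedback scheme uses the layered quantizer of~\cite{Wilson00,HL22}; see also~\cite{HLLD24}.

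\subsection{In-Block Feedback}
Feedback across blocks does not increase the capacity of our channels, but feedback within a block might~\cite{Kramer14}. The fading examples in~\cite[Sec.~IX]{Kramer23} use in-block feedback to inform the transmitter about the channel. We show that it also helps when the transmitter has full CSIT. A feedback gain for a discrete channel with state lookahead was recently reported in~\cite{Lookahead26}. Our scheme lets later inputs depend on an amplified noise sample, as does Schalkwijk--Kailath coding~\cite{SK66}.

\subsection{Organization}
Sec.~\ref{sec:prelim} collects notation and defines the constants $\delta_L$. Sec.~\ref{sec:fading}--\ref{sec:loss} treat general fading laws under the assumptions of Sec.~\ref{subsec:model}.
\begin{itemize}
\item Theorem~\ref{thm:capacity} gives the capacity up to $o(1)$ in terms of a loss $\Psi_L$ that does not depend on $P$.
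\item Theorem~\ref{thm:loss} shows that $\Psi_L\le\delta_L$ and that this bound is sharp. It also determines when $\Psi_L=0$ and gives the long-block limit for continuous states.
\end{itemize}
Sec.~\ref{sec:oof}--\ref{sec:fb} treat examples and feedback.
\begin{itemize}
\item Theorem~\ref{thm:oof} gives the high-SNR capacity of the on-off channel with noisy CSIT of~\cite[Sec.~VII-B]{Kramer23} in closed form.
\item Corollary~\ref{cor:rayleigh} specializes the theory to Rayleigh fading.
\item Theorem~\ref{thm:fb} bounds the loss for full CSIT with in-block feedback.
\end{itemize}
Sec.~\ref{sec:concl} lists open problems, and the appendices contain the two longer proofs.

\section{Preliminaries}
\label{sec:prelim}
\subsection{Basic Notation}
Vectors are underlined, logarithms are natural, $(x)^+=\max(0,x)$, and $\epsb=1-\eps$. We write $h(\cdot)$ for differential entropy, $\Hd(\cdot)$ for discrete entropy, and $D(\cdot\|\cdot)$ for divergence. A finite $\Hd(\Wv|A)$ means that $\Wv$ is discrete once $A$ is given, although $\Wv$ itself may have a density. The density of $\mathcal{CN}(\ul 0,\lambda{\bf I})$ on $\mathbb C^L$ is
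\begin{align*}
 \varphi_\lambda(\ul w)=(\pi\lambda)^{-L}e^{-\|\ul w\|^2/\lambda}.
\end{align*}

\subsection{Entropy Bounds}
For any non-negative $q$ with a positive and finite integral, the non-negativity of divergence gives
\begin{align}
 h(V)\le \E{-\log q(V)}+\log\int q(v)\,dv. \label{eq:cross}
\end{align}
Let $V$ be real, let $\set I$ be an interval of length $\eta$, and let $s>0$. Choosing $q(v)=e^{-{\rm dist}(v,\set I)/s}$ gives
\begin{align}
 h(V)\le\log(\eta+2s)+\E{{\rm dist}(V,\set I)}/s. \label{eq:interval}
\end{align}

\subsection{Logarithmic Energy}
If $\Uv\sim\mathcal{CN}(\ul 0,{\bf I})$ has dimension $L$, then $\log\|\Uv\|^2$ has the unimodal density
\begin{align}
 f_L(n)=\exp\left(Ln-e^n\right)/(L-1)!,\quad n\in\mathbb R .
\end{align}
In the coordinate $u=\log\|\ul w\|^2$, a spherical shell has volume $\nu(u)\,du$ where $\nu(u)=\pi^Le^{Lu}/(L-1)!$, and
\begin{align}
 \varphi_\lambda(\ul w)=f_L(u-\log\lambda)/\nu(u). \label{eq:polar}
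\end{align}
Hence, if the direction of $\Wv$ is uniform and independent of $N=\log(\|\Wv\|^2/\lambda)$, then
\begin{align}
 D(p_{\Wv}\|\varphi_\lambda)=D(p_N\|f_L). \label{eq:polarD}
\end{align}

\subsection{Dithered Quantizer}
\label{subsec:dither}
Let $\set I$ be a half-open interval of length $\Delta$, and let the dither $B$ be uniform on $[0,\Delta)$. Define $Q_{\set I,B}(\theta)$ as the unique point of $B+\Delta\mathbb Z$ in $\theta+\set I$. For every $\theta$, the error $Q_{\set I,B}(\theta)-\theta$ is uniform on $\set I$. Moreover, reducing the output modulo $\Delta$ recovers $B$.

Let $\delta_L$ be the minimum of $D({\rm Unif}(\set I)\|f_L)$ over all intervals $\set I$.

\begin{lemma}\label{lem:delta}
Let $x>0$ be the solution of $x\coth x=1+1/L$. The minimizing interval $\set I_L$ has length $2x$, the mean of $e^n$ over $\set I_L$ is $L$, and
\begin{align}
 \delta_L=\log\frac{(L-1)!\,e^L}{L^L}+L\log\frac{\sinh x}{x}-\log(2x). \label{eq:deltaL}
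\end{align}
We have $\delta_L\to\frac12\log(\pi e/6)$ as $L\to\infty$. Moreover, every measurable $c:\mathbb R\to[0,1]$ with integral $\beta\in(0,\infty)$ satisfies
\begin{align}
 \beta\exp\left(\frac1\beta\int c(n)\log f_L(n)\,dn\right)\le e^{-\delta_L}. \label{eq:bathtub}
\end{align}
\end{lemma}
\begin{proof}
The interval with center $n_0$ and length $2x$ has divergence
\begin{align*}
 e^{n_0}\frac{\sinh x}{x}-Ln_0+\log(L-1)!-\log(2x).
\end{align*}
The best $n_0$ makes the first term equal to $L$, which gives the expression in~\eqref{eq:deltaL}. Its derivative in $x$ is $(Lx\coth x-L-1)/x$, and $x\coth x$ increases from $1$ to $\infty$. As $L\to\infty$, we have $Lx^2\to3$ and $L\log(\sinh x/x)\to1/2$, so Stirling's formula gives the limit. Finally, since $f_L$ is unimodal, the integral in~\eqref{eq:bathtub} is largest for fixed $\beta$ when $c$ is the indicator of an interval $\set I$. The left-hand side is then $\exp(-D({\rm Unif}(\set I)\|f_L))$.
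\end{proof}

For $L=1$ we have $x\approx1.915$, which gives~\eqref{eq:delta1}.

\section{Fading Channels with AWGN}
\label{sec:fading}
\subsection{Model}
\label{subsec:model}
Each block of $L$ symbols has the output
\begin{align}
 \Yv=H\Xv+\Zv \label{eq:model}
\end{align}
where $H$ is a complex scalar and $\Zv\sim\mathcal{CN}(\ul 0,{\bf I})$ is additive white Gaussian noise (AWGN). The gain $G=|H|^2$ has $\E{G}=1$. The triples $(H,S_T,S_R)$ are independent and identically distributed across blocks, and they are independent of the noise. The transmitter learns $S_T$ when the block begins, and the receiver sees $(\Yv,S_R)$. All alphabets are standard Borel spaces. There is no feedback until Sec.~\ref{sec:fb}.

The capacity per symbol is~\cite{Shannon58},~\cite[Sec.~V-A]{Kramer23}
\begin{align}
 C(P)=\frac1L\sup I(A;\Yv|S_R) \label{eq:C}
\end{align}
where the adaptive symbol $A$ is independent of $(H,S_T,S_R,\Zv)$, the input $\Xv$ is a function of $(A,S_T)$, and $\E{\|\Xv\|^2}\le LP$.

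Let $p=\Pr{H\ne0}$. A subscript $*$ denotes conditioning on $H\neq0$. We assume the following throughout.
\begin{itemize}
\item[(A1)] $H=H_TH_R$, where $H_T$ is a function of $S_T$ and $H_R$ is a function of $S_R$.
\item[(A2)] $\log|H_T|$ and $\log|H_R|$ are integrable given $H\ne0$.
\end{itemize}
Assumption (A1) covers full CSIT with arbitrary CSIR ($H_T=H$, $H_R=1$) and full CSIR with arbitrary CSIT ($H_T=1$, $H_R=H$). These are the classes of~\cite[Sec.~VI-E]{Kramer23} and~\cite[Sec.~VI-D]{Kramer23}, respectively.

Define the following functions of the CSIT:
\begin{align}
 \alpha=\Pr{H\ne0\,|\,S_T}/p,\qquad \Lambda=\alpha|H_T|^2,\qquad \Theta=\log\Lambda .
\end{align}
For example, full CSIT gives $\Lambda=G/p$. Every non-negative function $\Phi$ of $(A,S_T)$ satisfies
\begin{align}
 \Es{\Phi}=\E{\alpha\,\Phi}. \label{eq:tilt}
\end{align}
Since $\alpha\le1/p$, we have $\Es{|\log\alpha|}<\infty$, and thus $\Es{|\Theta|}<\infty$.

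\subsection{Capacity Upper Bound}
A receiver that also knows $(H,S_T)$ has the capacity~\cite{CS99}
\begin{align}
 \bar C(P)=\max_{\E{P(S_T)}\le P}\E{\log(1+GP(S_T))}
\end{align}
and we have $C(P)\le\bar C(P)$; see~\cite[Lemma~6]{Kramer23}. Below, $o(1)$ refers to $P\to\infty$ with $L$ and the state law fixed.

\begin{lemma}\label{lem:Cbar}
We have $\bar C(P)=p\,\Es{\log(\alpha GP)}+o(1)$.
\end{lemma}
\begin{proof}
The policy $P(S_T)=\alpha P$ gives the lower bound. For any policy, the inequality $\log z\le z-1$ gives, on the event $H\neq0$,
\begin{align*}
 \log\frac{1+GP(S_T)}{1+\alpha GP}\le\frac{P(S_T)}{\alpha P}-1+\frac1{1+\alpha GP}.
\end{align*}
We have $\Es{P(S_T)/\alpha}\le P$ by~\eqref{eq:tilt}. Both $\Es{1/(1+\alpha GP)}$ and $\Es{\log(1+1/(\alpha GP))}$ vanish by dominated convergence.
\end{proof}

\subsection{High-SNR Capacity}
\label{subsec:highSNR}
We now define a problem without noise and without $P$. In this problem, all probabilities and information measures are conditioned on $H\ne0$, and we omit the star.

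Let $A$ be independent of $(S_T,S_R)$, and let $\Wv\in\mathbb C^L$ be a function of $(A,S_T)$. One may think of $\Wv$ as $H_T\Xv/\sqrt P$. Define
\begin{align}
 \psi(A,\Wv)=\E{-\log\varphi_\Lambda(\Wv)}-h(\Wv|S_R)+\Hd(\Wv|A,S_R). \label{eq:psi}
\end{align}
We call $(A,\Wv)$ \emph{admissible} if all three terms are finite. Each value of $A$ then specifies a quantizer of $S_T$. The \emph{loss} is
\begin{align}
 \Psi_L=\inf\{\psi(A,\Wv):(A,\Wv)\text{ admissible}\}. \label{eq:Psi}
\end{align}
Sec.~\ref{subsec:modulo} shows that admissible pairs exist.

\begin{theorem}\label{thm:capacity}
Under (A1)--(A2), the capacity of the channel~\eqref{eq:model} satisfies
\begin{align}
 C(P)=\bar C(P)-\frac pL\,\Psi_L+o(1).
\end{align}
If $p=1$, then we also have $C(P)\ge\E{\log(GP)}-\Psi_L/L$ for every $P>0$.
\end{theorem}
\begin{proof}
The proof is given in Appendix~\ref{app:capacity}.
\end{proof}

To interpret the loss, use the independence of $A$ and the states to expand
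\begin{align}
 \Hd(\Wv|A,S_R)=I(S_T;A,\Wv|S_R)=I(S_T;\Wv|S_R)+I(S_T;A|\Wv,S_R). \label{eq:expand}
\end{align}
Since $\Wv-S_T-S_R$ is a Markov chain, we obtain
\begin{align}
 \psi(A,\Wv)=\E{D\big(p_{\Wv|S_T}\big\|\varphi_\Lambda\big)}+I(S_T;A|\Wv,S_R). \label{eq:two-terms}
\end{align}
The first term is a shaping loss, and the second is the quantity minimized in the excess functional information. In particular, $\Psi_L\ge0$.

\begin{remark}\label{rem:scale}
Replacing $\Wv$ by $\sqrt c\,\Wv$ adds $(c-1)\E{\|\Wv\|^2/\Lambda}-L\log c$ to $\psi$. We may therefore impose $\E{\|\Wv\|^2/\Lambda}=L$ in~\eqref{eq:Psi}. Also, multiplying $\Lambda$ by a constant does not change $\Psi_L$.
\end{remark}

\begin{remark}
For $p=1$, the loss is entirely due to causality. With non-causal CSIT, the Gel'fand--Pinsker rate~\cite{GP80} for the auxiliary variable $\Wv\sim\varphi_\Lambda$ is $I(\Wv;\Yv|S_R)-I(\Wv;S_T|S_R)\ge L\,\E{\log(GP)}$.
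\end{remark}

\section{The Loss Due to Unknown CSIT}
\label{sec:loss}
We continue to condition on $H\ne0$.

\subsection{Logarithmic Modulo Precoding}
\label{subsec:modulo}
Let $A=(B,\Uv)$, where $B$ is the dither for the interval $\set I_L$ of Lemma~\ref{lem:delta}, and $\Uv$ is independent of $B$ and uniform on the unit sphere of $\mathbb C^L$. Choose
\begin{align}
 \Wv=\exp\left(\tfrac12\,Q_{\set I_L,B}(\Theta)\right)\Uv. \label{eq:modulo}
\end{align}
The variable $\log(\|\Wv\|^2/\Lambda)$ is uniform on $\set I_L$ and independent of the states. Thus $\E{\|\Wv\|^2/\Lambda}=L$, and $h(\Wv|S_T)$ is finite because $\Theta$ is integrable. The quantizer index has a finite first moment, so $\Hd(\Wv|A,S_R)$ is finite. By~\eqref{eq:expand}, $h(\Wv|S_R)$ is also finite, and the pair is admissible.

The first term of~\eqref{eq:two-terms} is $\delta_L$ by~\eqref{eq:polarD}. The second term is zero because $\Wv$ determines $A$. We therefore have
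\begin{align}
 \psi(A,\Wv)=\delta_L \label{eq:modulo-loss}
\end{align}
for every state law.

\begin{remark}
For full CSIT and $p=1$, neither terminal needs to know the fading law. The transmitter sends $\Xv=\sqrt P\,\Wv/H$; for $L=1$ this input lies in the annulus $2-x\le|X|^2/P<2+x$ with $x\approx1.915$. Let $\Delta$ be the length of $\set I_L$. The receiver may use the forward model
\begin{align*}
 q(\ul y|a)=\sum_{k\in\mathbb Z}\|\ul w_k\|^{2L}e^{-\|\ul y-\sqrt P\,\ul w_k\|^2},\qquad \ul w_k=e^{(b+k\Delta)/2}\,\ul u .
\end{align*}
Its average over $A$ is the constant $(L-1)!/(\Delta P^L)$. Keeping only the term of the transmitted point shows that the GMI is at least $L\,\E{\log(GP)}-\delta_L$.
\end{remark}

\subsection{A Lower Bound}
Let $\theta(v)$, $0<v<1$, be the quantile function of $\Theta$ given $S_R=s_R$. Define
\begin{align}
 m(u|s_R)=\sup_{0<a<b<1}(b-a)\exp\left(\frac1{b-a}\int_a^b\log f_L(u-\theta(v))\,dv\right). \label{eq:m}
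\end{align}
Rational $a,b$ suffice, so $m$ is measurable.

\begin{lemma}\label{lem:lower}
We have
\begin{align}
 \Psi_L\ge\E{-\log\int_{\mathbb R}m(u|S_R)\,du}. \label{eq:lower}
\end{align}
\end{lemma}
\begin{proof}
Consider an admissible pair and fix the values of $A$, $S_R$, and $\Wv$. Let $\set C$ be the set of $s_T$ that this $A$ maps to this $\Wv$, and let $\beta=\Pr{S_T\in\set C|S_R=s_R}$. Regarding $\beta$ as a function of $(A,S_R,\Wv)$, we have $\Hd(\Wv|A,S_R)=\E{-\log\beta}$. The posterior law of $S_T$ is its law given $S_R=s_R$, conditioned on $\set C$. Thus, with $u=\log\|\Wv\|^2$, we have
\begin{align*}
 \E{\log f_L(u-\Theta)\,|\,A,S_R,\Wv}=\frac1\beta\int_0^1c(v)\log f_L(u-\theta(v))\,dv
\end{align*}
where $c(v)=\Pr{S_T\in\set C\,|\,\Theta=\theta(v),S_R=s_R}$ lies in $[0,1]$ and has integral $\beta$.

The function $v\mapsto\log f_L(u-\theta(v))$ is unimodal and bounded above. The integral is therefore largest when $c$ is the indicator of an interval of length $\beta$, and this interval can be approximated from inside by those in~\eqref{eq:m}. Using~\eqref{eq:polar}, we obtain
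\begin{align*}
 \E{\log\big(\beta\,\varphi_\Lambda(\Wv)\big)\,\big|\,A,S_R,\Wv}\le\log q(\Wv|S_R)
\end{align*}
where $q(\ul w|s_R)=m(u|s_R)/\nu(u)$. Hence $\psi\ge\E{-\log q(\Wv|S_R)}-h(\Wv|S_R)$. The integral of $q(\cdot|s_R)$ over $\mathbb C^L$ is $\int m(u|s_R)\,du$, so~\eqref{eq:cross} gives~\eqref{eq:lower}.
\end{proof}

\subsection{Extreme Values and Long Blocks}
\begin{theorem}\label{thm:loss}
Under (A1)--(A2), the loss has the following properties.
\begin{enumerate}
\item[(a)] We have $\Psi_L\le\delta_L$. For each $L$, the supremum of $\Psi_L$ over the channels with full CSIT, no CSIR, and $p=1$ equals $\delta_L$.
\item[(b)] We have $\Psi_L=0$ if and only if, given $H\ne0$, the variable $\Lambda$ is almost surely a function of $S_R$.
\item[(c)] Fix a state law for which $\Theta$ has a density given $S_R$ and $H\ne0$. Then $\Psi_L\to\frac12\log(\pi e/6)$ as $L\to\infty$.
\end{enumerate}
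\end{theorem}
\begin{proof}
The bound $\Psi_L\le\delta_L$ follows from~\eqref{eq:modulo-loss}. We next prove the sharpness in (a) together with (c).

Suppose $\Theta$ has the density $\rho$ given $S_R=s_R$. Fix $u$, put $u'=u-\log L$, and split $\rho=\rho_1+\rho_2$ where
\begin{align*}
 \rho_1(\theta)=\min(\rho(\theta),\rho(u')),\qquad \rho_2(\theta)=(\rho(\theta)-\rho(u'))^+ .
\end{align*}
Each interval in~\eqref{eq:m} corresponds to an interval $\set J$ of values of $\Theta$. For $i=1,2$, let
\begin{align*}
 \beta_i=\int_{\set J}\rho_i(\theta)\,d\theta,\qquad \ell_i=\int_{\set J}\rho_i(\theta)\log f_L(u-\theta)\,d\theta .
\end{align*}
The convexity of the exponential function gives
\begin{align*}
 (\beta_1+\beta_2)\exp\frac{\ell_1+\ell_2}{\beta_1+\beta_2}\le\beta_1e^{\ell_1/\beta_1}+\beta_2e^{\ell_2/\beta_2}
\end{align*}
where a term with $\beta_i=0$ is omitted. We bound the first term by~\eqref{eq:bathtub}, since $\rho_1/\rho(u')\le1$, and the second by Jensen's inequality. The result is
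\begin{align*}
 m(u|s_R)\le\rho(u')\,e^{-\delta_L}+\int f_L(u-\theta)\,(\rho(\theta)-\rho(u'))^+\,d\theta .
\end{align*}
Now integrate over $u$, and apply Lemma~\ref{lem:lower} and Jensen's inequality to obtain
\begin{align}
 \Psi_L\ge-\log\left(e^{-\delta_L}+\E{d(N-\log L\,|\,S_R)}\right) \label{eq:TV}
\end{align}
where $N\sim f_L$ is independent of $S_R$, and $d(n|s_R)=\int(\rho(\theta)-\rho(\theta+n))^+d\theta$.

For (a), let $S_T=H$ and $S_R=0$. Let $\log G$ be uniform on an interval of length $T$, placed so that $\E{G}=1$. Then $d(n)\le|n|/T$, and the right-hand side of~\eqref{eq:TV} tends to $\delta_L$ as $T\to\infty$.

For (c), we have $d\le1$, and $d(n|s_R)\to0$ as $n\to0$ because translation is continuous in $L^1(\mathbb R)$. The variable $e^N/L$ is an average of $L$ independent unit-mean exponential variables, so $N-\log L\to0$ in probability. The expectation in~\eqref{eq:TV} thus vanishes, and Lemma~\ref{lem:delta} gives the limit.

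For (b), suppose first that $\Lambda$ is a function of $S_R$. The choice $A=\Uv\sim\mathcal{CN}(\ul0,{\bf I})$ and $\Wv=\sqrt\Lambda\,\Uv$ makes both terms of~\eqref{eq:two-terms} zero.

Conversely, fix an $s_R$ for which the support of $\Theta$ contains two points $\theta_1\ne\theta_2$. By Jensen's inequality, each term in~\eqref{eq:m} is at most $\int_a^bf_L(u-\theta(v))\,dv$. Hence $m(u|s_R)$ is at most the density
\begin{align*}
 \bar m(u)=\int_0^1f_L(u-\theta(v))\,dv .
\end{align*}
Suppose equality holds at $u$. Since $f_L>0$, a maximizing sequence must have $(a,b)\to(0,1)$. As $\log f_L$ is bounded above, Fatou's lemma gives $\log\bar m(u)\le\int_0^1\log f_L(u-\theta(v))\,dv$. This is equality in Jensen's inequality, so $f_L(u-\Theta)$ is almost surely constant. By continuity we have $f_L(u-\theta_1)=f_L(u-\theta_2)$, that is,
\begin{align*}
 L(\theta_2-\theta_1)=e^u\left(e^{-\theta_1}-e^{-\theta_2}\right).
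\end{align*}
Only one $u$ satisfies this equation, and therefore $\int m(u|s_R)\,du<1$. The integral is at most $1$ for every $s_R$. Lemma~\ref{lem:lower} thus gives $\Psi_L>0$ unless $\Lambda$ is a function of $S_R$.
\end{proof}

\begin{remark}
The rates grow as $p\log P$, so the loss amounts to a power factor of $e^{\Psi_L/L}$. For $L=1$ this factor is at most $e^{\delta_1}$, or about $0.90$ dB, for every $p$.
\end{remark}

\section{On-Off Fading}
\label{sec:oof}
Let $L=1$ and $\Pr{H=0}=\Pr{H=\sqrt2}=1/2$.

\subsection{No CSIR, Full CSIT}
Here $\Lambda$ is constant given $H\neq0$. Theorems~\ref{thm:capacity} and~\ref{thm:loss} recover the result $C(P)=\frac12\log(4P)+o(1)$ of~\cite[Sec.~VII-C]{Kramer23}. Theorem~\ref{thm:loss}(b) shows that this example is exceptional: the gap to $\bar C(P)$ stays positive as soon as the non-zero gain is not constant.

\subsection{Full CSIR, Partial CSIT}
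Let $S_R=H$, and let $S_T\in\{0,2\}$ be the output of a binary symmetric channel with input $G$ and crossover probability $\eps$. Write $h_\eps=-\eps\log\eps-\epsb\log\epsb$.

\begin{theorem}\label{thm:oof}
For $0<\eps<1/2$, the capacity of this channel is
\begin{align}
 C(P)=\frac12\log(2P)+\frac{1-2\eps}{2}\log\left(1+e^{-2h_\eps/(1-2\eps)}\right)+o(1). \label{eq:oof}
\end{align}
\end{theorem}
\begin{proof}
Given $H\ne0$, the CSIR is constant, and the CSIT values $0$ and $2$ have probabilities $\eps$ and $\epsb$. The corresponding values of $\Lambda=\alpha$ are $2\eps$ and $2\epsb$. Lemma~\ref{lem:Cbar} gives
\begin{align}
 \bar C(P)=\tfrac12\left[\log(2P)+\log2-h_\eps\right]+o(1). \label{eq:oofCbar}
\end{align}
To compute $\Psi_1$, we rescale $\Lambda$ to the values $\eps$ and $\epsb$; see Remark~\ref{rem:scale}. Let $V=|W|^2$, and let $V_0$ and $V_2$ be the values of $V$ that $A$ assigns to the two CSIT values. We have $\E{V/\Lambda}=\E{V_0+V_2}$, $\E{\log\Lambda}=-h_\eps$, and $h(W)\le h(V)+\log\pi$. Therefore
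\begin{align}
 \psi\ge\E{V_0+V_2+h_\eps\,1(V_0\ne V_2)}-h_\eps-h(V) \label{eq:oof1}
\end{align}
with equality if both entries share one uniform phase that is independent of $(V_0,V_2)$.

Define
\begin{align*}
 r=e^{-2h_\eps/(1-2\eps)},\qquad a=\eps\log(1+r),\qquad b=a+\frac{h_\eps}{1-2\eps}
\end{align*}
and, for $v\ge0$, the function
\begin{align*}
 g(v)=\min\left\{2a+\frac{v-a}{\eps},\;\;2v,\;\;2b+\frac{v-b}{\epsb}\right\}.
\end{align*}
The three branches are active on $[0,a]$, $[a,b]$, and $[b,\infty)$, respectively. The integrals of $e^{-g}$ over these intervals are $e^{-2a}$ times
\begin{align}
 \eps r,\qquad (1-r)/2,\qquad \epsb r \label{eq:masses}
\end{align}
and their sum is $\zeta=(1+r)^{1-2\eps}/2$. For all $v_0,v_2\ge0$ we have
\begin{align}
 \eps\,g(v_0)+\epsb\,g(v_2)\le v_0+v_2+h_\eps\,1(v_0\ne v_2). \label{eq:oof2}
\end{align}
For $v_0=v_2$ this follows from the middle branch. Otherwise, the first and third branches give the bound $v_0+v_2+(1-2\eps)(b-a)$. By~\eqref{eq:cross} we have $h(V)\le\E{g(V)}+\log\zeta$, so~\eqref{eq:oof1} and~\eqref{eq:oof2} give $\psi\ge-h_\eps-\log\zeta$.

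For equality, generate $(V_0,V_2)$ as follows.
\begin{itemize}
\item With probability $(1-r)/(1+r)$, draw $V_0=V_2$ from the density proportional to $e^{-g}$ on $[a,b]$.
\item Otherwise, draw $V_0$ and $V_2$ from the densities proportional to $e^{-g}$ on $[0,a]$ and $[b,\infty)$, respectively.
\end{itemize}
Then~\eqref{eq:oof2} holds with equality, and $V$ has the density $e^{-g}/\zeta$ by~\eqref{eq:masses}. Thus $\Psi_1=-h_\eps-\log\zeta$. Theorem~\ref{thm:capacity} and~\eqref{eq:oofCbar} now give~\eqref{eq:oof}.
\end{proof}

\begin{remark}
The capacity without CSIT is $\frac12\log(2P)+o(1)$, so noisy CSIT gives a non-vanishing gain for every $\eps<1/2$. For $\eps=0.1$ the gain is $1.28$ dB, while the upper bound in~\cite[Sec.~VII-B]{Kramer23} gives $1.60$ dB. The observation in~\cite[Sec.~VI-D]{Kramer23} that CSIT of fixed accuracy does not help at high SNR is based on a forward model GMI. It does not extend to the capacity of this channel.
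\end{remark}

\section{Rayleigh Fading}
\label{sec:rayleigh}
Let $H\sim\mathcal{CN}(0,1)$. Then $p=1$, the variable $\log G$ has a density, and $\E{\log G}=-\gamma$ where $\gamma$ is Euler's constant. Theorems~\ref{thm:capacity} and~\ref{thm:loss} give the following result.

\begin{corollary}\label{cor:rayleigh}
For Rayleigh block fading with full CSIT and no CSIR, we have
\begin{align}
 C(P)=\log P-\gamma-\Psi_L/L+o(1)
\end{align}
where $0<\Psi_L\le\delta_L$, and $\Psi_L\to\frac12\log(\pi e/6)$ as $L\to\infty$. For $L=1$ and every $P>0$, we have $C(P)\ge\log P-0.785$ nats.
\end{corollary}

The $\log\log P$ gap of~\cite[Sec.~VIII-D]{Kramer23} can thus be reduced to less than $0.3$ bits, but no code reduces it to zero. We do not have a closed form for $\Psi_L$ under Rayleigh fading.

\section{Channels with In-Block Feedback}
\label{sec:fb}
Consider full CSIT and fix a delay $D$ with $1\le D<L$. Suppose the first output $Y_1$ of each block is fed back without noise, so that $X_{D+1},\dots,X_L$ may depend on $(A,H,Y_1)$. The capacity $C_{\rm fb}(P)$ is given by~\eqref{eq:C} with these more general adaptive symbols~\cite{Kramer14},~\cite[Sec.~IX-A]{Kramer23}.

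We still have $C_{\rm fb}(P)\le\bar C(P)$. To see this, reveal $H$ to the receiver and bound the $\ell$th term of the chain rule by $\E{\log(1+G\,\E{|X_\ell|^2\,|\,H})}$.

\begin{theorem}\label{thm:fb}
Suppose $S_T=H$, $\Pr{H=0}=0$, and $\E{|\log G|}<\infty$. For any CSIR, we have
\begin{align}
 \limsup_{P\to\infty}L\left[\bar C(P)-C_{\rm fb}(P)\right]\le\sqrt{\frac{2D}{\pi(L-D)}}+\frac1{12(L-D)}. \label{eq:fb}
\end{align}
\end{theorem}
\begin{proof}
The proof is given in Appendix~\ref{app:fb}.
\end{proof}

The idea is to let the channel noise act as the quantizer. The first symbol carries an offset proportional to $\log G$, at a power that is negligible at high SNR. The channel perturbs this offset, and the feedback tells the transmitter which perturbed value arrived. The transmitter then sets the received energy of the last $L-D$ symbols according to that value. The error in the logarithmic energy is now Gaussian rather than uniform, and it matches $f_{L-D}$ closely.

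Combining Theorems~\ref{thm:capacity}, \ref{thm:loss}(c), and~\ref{thm:fb} determines the feedback gain for long blocks.

\begin{corollary}\label{cor:fb}
Under the conditions of Theorem~\ref{thm:fb}, suppose that $\log G$ has a density given $S_R$ and that $D/L\to0$ as $L\to\infty$. Then the lower and upper limits of $L\,[C_{\rm fb}(P)-C(P)]$ as $P\to\infty$ both tend to $\frac12\log(\pi e/6)$ as $L\to\infty$.
\end{corollary}

For example, consider Rayleigh fading with full CSIT and no CSIR. Feeding back one output increases the high-SNR capacity by about $0.254$ bits per long block.

\section{Conclusions}
\label{sec:concl}
Under (A1)--(A2), hiding causal CSIT from the receiver costs a constant at high SNR, and the constant is the value of a quantization problem. Its supremum over fading laws is $\delta_L$ per block, which logarithmic modulo precoding guarantees. For full CSIT and a gain that has a density given the CSIR, long blocks leave a loss of $\frac12\log(\pi e/6)$ per block, and noiseless in-block feedback removes this loss as $L$ grows.

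Several problems remain open. We do not know whether the order $L^{-1/2}$ in~\eqref{eq:fb} is the best possible for fixed $D$, or how much of the gain survives if the feedback is quantized. It would also be interesting to find the sharp constant for matrix channels, where one must quantize a covariance matrix rather than a scalar gain.

\appendices
\section{Proof of Theorem~\ref{thm:capacity}}
\label{app:capacity}
Let $F=1(H\ne0)$. The symbol $A$ is independent of $(F,S_R)$, and $\Yv=\Zv$ if $F=0$. Hence $I(A;\Yv,F|S_R)=p\,I_*(A;\Yv|S_R)$ and
\begin{align}
 p\,I_*(A;\Yv|S_R)-\Hd(F|\Yv)\le I(A;\Yv|S_R)\le p\,I_*(A;\Yv|S_R). \label{eq:sandwich}
\end{align}
Put $\Wv=H_T\Xv/\sqrt P$. By~\eqref{eq:tilt}, we have
\begin{align}
 P\,\Es{\|\Wv\|^2/\Lambda}=\E{\|\Xv\|^2\,1(\alpha>0)}. \label{eq:power}
\end{align}
Given $H\ne0$, the receiver can compute
\begin{align*}
 \tilde{\Yv}=\frac{\Yv}{\sqrt PH_R}=\Wv+\tilde{\Zv}.
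\end{align*}
The noise $\tilde{\Zv}$ is independent of $(A,S_T)$ given $S_R$, and it has variance $\sigma^2=1/(P|H_R|^2)$ per entry. Define
\begin{align}
 R(P)=L\,\Es{\log(\alpha GP)}=L\,\Es{\log(\pi e\Lambda)}-h_*(\tilde{\Zv}|S_R). \label{eq:RP}
\end{align}
By Lemma~\ref{lem:Cbar}, we must show that $L\,C(P)=p\,[R(P)-\Psi_L]+o(1)$. We omit the star below, except when applying~\eqref{eq:sandwich}.

\subsection{Achievability}
Choose an admissible pair with $\E{\|\Wv\|^2/\Lambda}=L$; see Remark~\ref{rem:scale}. Send $\Xv=\sqrt P\,\Wv/H_T$ if $\alpha>0$, and send $\ul 0$ otherwise. The power constraint holds by~\eqref{eq:power}. We have
\begin{align*}
 h(\tilde{\Yv}|S_R)&\ge h(\Wv|S_R)\\
 h(\tilde{\Yv}|A,S_R)&\le h(\tilde{\Zv}|S_R)+\Hd(\Wv|A,S_R)
\end{align*}
and $\E{-\log\varphi_\Lambda(\Wv)}=L\,\E{\log(\pi e\Lambda)}$. It follows that
\begin{align*}
 I_*(A;\Yv|S_R)\ge R(P)-\psi(A,\Wv).
\end{align*}
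Since $\Wv$ has a density, we have $H_R\Wv\ne\ul0$ almost surely given $H\ne0$. The test $\|\Yv\|^2\ge\sqrt P$ therefore finds $F$ with vanishing error probability, and Fano's inequality gives $\Hd(F|\Yv)\to0$. If $p=1$, this entropy is zero for all $P$. Now apply~\eqref{eq:sandwich} and take the infimum over admissible pairs.

\subsection{Converse}
Consider any $A$ and $\Xv$ that meet the power constraint. They may depend on $P$, and $\Wv$ need not be discrete given $A$. By~\eqref{eq:power}, we have $\E{\|\Wv\|^2/\Lambda}\le L$. We will quantize $\Wv$ to obtain an admissible pair, using finer cells when $\Lambda$ is small.

Fix $0<t<1$. Let $K$ be the smallest non-negative integer with $\Lambda\ge te^{-K}$, and let $\eta=te^{-K/2}$, so that $\eta^2\le t\Lambda$. We have
\begin{align*}
 \E{K}\le\E{(1+|\Theta|)\,1(\Lambda<t)}.
\end{align*}
Thus $\E{K}$ is finite and vanishes as $t\to0$. The same holds for $\Hd(K)$, because the geometric law maximizes entropy for a given mean.

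Identify $\mathbb C^L$ with $\mathbb R^{2L}$. Let $\Uv$ be uniform on $[0,1)^{2L}$ and independent of all other variables, and define
\begin{align*}
 J=\big(K,\lfloor\Wv/\eta\rfloor\big),\qquad A'=(A,\Uv),\qquad \Wv'=\eta\,\big(\lfloor\Wv/\eta\rfloor+\Uv\big)
\end{align*}
where the floor is taken entrywise. The entropy $\Hd(J)$ is finite because $K$ and $\log(1+\|\Wv\|/\eta)$ are integrable. Since $\|\Wv'-\Wv\|^2\le2Lt\Lambda$, Minkowski's inequality gives
\begin{align*}
 \E{\|\Wv'\|^2/\Lambda}\le L\big(1+\sqrt{2t}\big)^2 .
\end{align*}
We further have $\Hd(\Wv'|A',S_R)\le\Hd(J|A,S_R)$ and
\begin{align*}
 h(\Wv'|S_R)\ge h(\Wv'|K,S_R)&=\Hd(J|K,S_R)+2L\,\E{\log\eta}\\
 &\ge\Hd(J|S_R)-\Hd(K)+2L\,\E{\log\eta}.
\end{align*}
Also $h(\Wv'|S_R)\le\Hd(J)+2L\,\E{\log\eta}$, so the pair $(A',\Wv')$ is admissible. Inserting these bounds into~\eqref{eq:psi} gives
\begin{align}
 I(A;J|S_R)+2L\,\E{\log\eta}\le L\,\E{\log(\pi e\Lambda)}-\Psi_L+\omega(t) \label{eq:conv1}
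\end{align}
where $\omega(t)=L[(1+\sqrt{2t})^2-1]+\Hd(K)$ vanishes as $t\to0$.

It remains to bound the information carried inside a cell. We have
\begin{align}
 I(A;\tilde{\Yv}|S_R)&\le I(A;J|S_R)+I(A;\tilde{\Yv}|J,S_R)\nonumber\\
 &\le I(A;J|S_R)+h(\tilde{\Yv}|J,S_R)-h(\tilde{\Zv}|S_R). \label{eq:conv2}
\end{align}
Given $(J,S_R)$, the values $\eta$ and $\sigma$ are fixed. Each real coordinate of $\tilde{\Yv}$ then has mean distance at most $\sigma$ from a known interval of length $\eta$. Put $r=\sigma/\eta$ and apply~\eqref{eq:interval} with $s=\eta(r+\sqrt r)$ to obtain
\begin{align}
 h(\tilde{\Yv}|J,S_R)\le2L\,\E{\log\eta+\xi(r)},\qquad
 \xi(r)=\log\left(1+2r+2\sqrt r\right)+\frac{\sqrt r}{1+\sqrt r}. \label{eq:conv3}
\end{align}
Combining~\eqref{eq:RP}--\eqref{eq:conv3}, we have
\begin{align*}
 I_*(A;\Yv|S_R)\le R(P)-\Psi_L+\omega(t)+2L\,\E{\xi(r)}.
\end{align*}
The variables $K$ and $r$ depend only on the states, $t$, and $P$, so the right-hand side does not depend on $A$ or $\Xv$. For fixed $t$, the variable $\xi(r)$ is integrable by (A2) and decreases to zero as $P\to\infty$. Hence $\E{\xi(r)}\to0$. The proof is completed by applying~\eqref{eq:sandwich}, letting $P\to\infty$, and then letting $t\to0$.

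\section{Proof of Theorem~\ref{thm:fb}}
\label{app:fb}
Let $M=L-D$ and note that $\Theta=\log G$. The transmitter is silent unless the event $\set E=\{G\ge P^{-1/2}\}$ occurs. We condition on $\set E$ until the last subsection.

\subsection{Adaptive Symbols}
We use the layered quantizer of~\cite{Wilson00,HL22} for the first $D$ symbols. Stirling's bound gives
\begin{align}
 \bar f:=\max_nf_D(n)=\frac{D^De^{-D}}{(D-1)!}\le\sqrt{\frac{D}{2\pi}}. \label{eq:fmax}
\end{align}
For $0<t<\bar f$, let $\set I(t)$ be the interval $\{n:f_D(n)>t\}$ with its left endpoint added, and let $\Delta(t)$ be its length. The function $\Delta(t)$ is a density on $(0,\bar f)$.

Choose $A=(\tau,B,\Uv_1,\Uv_2)$, where $\tau$ has the density $\Delta(\cdot)$ and $B$ is uniform on $[0,\Delta(\tau))$ given $\tau$. The vectors $\Uv_1$ and $\Uv_2$ are uniform on the unit spheres of $\mathbb C^D$ and $\mathbb C^M$, independent of each other and of $(\tau,B)$. Define
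\begin{align*}
 R_1&=Q_{\set I(\tau),B}(\Theta), & N_1&=R_1-\Theta, & \Vv_1&=\sqrt{P}\,e^{R_1/2}\,\Uv_1\\
 R_2&=\Theta+N_2, & N_2&=\Re(Z_1)/c, & \Vv_2&=\sqrt{\kappa P}\,e^{R_2/2}\,\Uv_2
\end{align*}
where $c=\sqrt{M/2}$ and $\kappa=Me^{-1/(2M)}$. By Sec.~\ref{subsec:dither}, the pair $(N_1,\tau)$ is uniform under the graph of $f_D$, so $N_1\sim f_D$. The variable $N_2$ is Gaussian with mean zero and variance $1/M$. Moreover, the variables $(H,S_R)$, $(N_1,\tau)$, $N_2$, $\Uv_1$, $\Uv_2$ are mutually independent.

Let $\Vv$ stack $\Vv_1$ and $\Vv_2$, let $\ul e_1$ be the first unit vector, and send
\begin{align}
 \Xv=(\Vv+c\,\Theta\,\ul e_1)/H. \label{eq:fbX}
\end{align}
This input is permitted: the first $D$ symbols depend only on $(A,H)$, and the feedback reveals $Z_1=Y_1-HX_1$ before $\Vv_2$ is needed. The output is
\begin{align}
 \Yv=\Vv+c\,R_2\,\ul e_1+\Zv^\circ \label{eq:fbY}
\end{align}
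where $\Zv^\circ=\Zv-\Re(Z_1)\,\ul e_1$ is independent of $(A,H,S_R,\Vv)$.

\subsection{Mutual Information}
Since $R_2$ is a function of $\Vv_2$, the map $\Vv\mapsto\Vv+cR_2\,\ul e_1$ is a shear and preserves volume. Thus $h(\Yv|S_R)\ge h(\Vv|S_R)$. The chain rule gives $h(\Yv|A,H,S_R)=h(\Zv)$. Data processing in~\eqref{eq:fbY} and the independence of $A$ and $(H,S_R)$ give
\begin{align*}
 I(H;\Yv|A,S_R)\le I(H;\Vv|A,S_R)=I(H;\Vv|S_R)+I(H;A|\Vv,S_R).
\end{align*}
We therefore have
\begin{align}
 I(A;\Yv|S_R)&=h(\Yv|S_R)-h(\Zv)-I(H;\Yv|A,S_R)\nonumber\\
 &\ge h(\Vv|H)-h(\Zv)-I(H;A|\Vv,S_R). \label{eq:fb1}
\end{align}

Consider the entropy term. Given $H$, the vectors $\Vv_1$ and $\Vv_2$ are independent. The first has the law $\mathcal{CN}(\ul0,GP\,{\bf I})$ and the second has mean energy $MGP$. By~\eqref{eq:polarD}, the entropy of $\Vv_2$ falls short of the Gaussian entropy by
\begin{align*}
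 D\big(\mathcal N(\log\kappa,1/M)\,\big\|\,f_M\big)
 &=M-M\log\kappa+\log(M-1)!-\frac12\log\frac{2\pi e}{M}\\
 &=\log\frac{M!\,e^M}{M^M\sqrt{2\pi M}}\le\frac1{12M}
\end{align*}
where the last step is Stirling's bound. Hence
\begin{align}
 h(\Vv|H)-h(\Zv)\ge L\,\E{\log(GP)}-\frac1{12M}. \label{eq:fb2}
\end{align}

Consider next the last term of~\eqref{eq:fb1}. The symbol $A$ is a function of $(\Vv,\tau)$, and $\hat N=N_1-N_2=R_1-R_2$ is a function of $\Vv$. We obtain
\begin{align}
 I(H;A|\Vv,S_R)&=I(\tau;H,\Vv,S_R)-I(\tau;\Vv,S_R)\nonumber\\
 &\overset{(a)}{\le} I(\tau;N_1)-I(\tau;\hat N)\nonumber\\
 &\overset{(b)}{\le} h(\hat N|\tau)-h(N_1|\tau). \label{eq:fb3}
\end{align}
Step $(a)$ uses the mutual independence stated above and data processing, and step $(b)$ uses $h(\hat N)\ge h(N_1)$. All terms are finite because $0\le I(\tau;N_1)=h(N_1)+h(\tau)\le h(N_1)+\log\bar f$.

Given $\tau=t$, the variable $N_1$ is uniform on $\set I(t)$. Shifting it by $n$ gives a mean distance from $\set I(t)$ of at most $n^2/(2\Delta(t))$. The mean distance of $\hat N$ from $\set I(t)$ is thus at most $1/(2M\Delta(t))$. The bound~\eqref{eq:interval} with $s=1/(2\sqrt M)$ gives
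\begin{align*}
 h(\hat N|\tau=t)-\log\Delta(t)\le\frac{2}{\sqrt M\,\Delta(t)}.
\end{align*}
Averaging with the density $\Delta(t)$ and using~\eqref{eq:fmax} and~\eqref{eq:fb3}, we have
\begin{align}
 I(H;A|\Vv,S_R)\le\frac{2\bar f}{\sqrt M}\le\sqrt{\frac{2D}{\pi M}}. \label{eq:fb4}
\end{align}

\subsection{Truncation and Power}
We now remove the conditioning on $\set E$. Let $\chi$ be the right-hand side of~\eqref{eq:fb}. Arguing as for~\eqref{eq:sandwich}, the bounds~\eqref{eq:fb1}, \eqref{eq:fb2}, and~\eqref{eq:fb4} give
\begin{align*}
 I(A;\Yv|S_R)\ge L\,\E{1(\set E)\log(GP)}-\chi-\Hd(1(\set E)).
\end{align*}
The last term vanishes because $\Pr{\set E}\to1$. For $P>1$, we have $|\log(GP)|\le3|\log G|$ outside $\set E$. Dominated convergence thus shows that the first term is $L\,\E{\log(GP)}+o(1)$.

Finally, $\Uv_1$ has zero mean, so the input~\eqref{eq:fbX} has mean energy at most
\begin{align*}
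 LP+c^2\sup_{g\ge P^{-1/2}}\frac{(\log g)^2}{g}=LP+o(P).
\end{align*}
Multiplying the design power by a factor $1-o(1)$ meets the constraint and costs $o(1)$ in rate. Lemma~\ref{lem:Cbar} now gives~\eqref{eq:fb}.

\end{document}
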